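\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\cons}{\mathbin{::}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Square-Root Exponential Complexity of Learning\\
Hierarchical Theorem Provers from Flat Proofs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agentic theorem provers work with lemmas and subroutines, but an inlined proof does not record where one ends and the next begins. How much computation does a student need to acquire a hierarchical prover's ability from such proofs? We determine the answer up to a logarithmic factor in the exponent, assuming that learning with errors takes exponential time. Let the teacher be an unknown recursive tactic program that makes $L$ decisions per proof, and let $n$ bound the sizes of the program and its proofs. We give an algorithm that learns from flat traces alone and proves almost all of the teacher's theorems in time $n^{O(\sqrt L)}$. It solves one convex program and needs no identifiability, margin, or posterior assumption. Conversely, every algorithm needs time $2^{\Omega(\sqrt L)}$, already for $n=\poly(L)$. The hard theorems belong to a public Horn theory, almost all have a unique proof, and the teacher proves them by chaining one-premise lemmas without search. They become learnable in polynomial time if lemma boundaries are marked or the teacher can be restarted at subgoals. More generally, $n^{O(c)}$ traces suffice for a search budget of $n^{O(L/c)}$. Under an additional sparse form of the assumption, this tradeoff between samples and time is also nearly optimal.
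\end{abstract}

\section{Introduction}

Current \emph{agentic theorem provers} organize their work around lemmas, subgoals, and reusable proof blocks \citep{jiang,ren}.
\citet{sonodaA} gave a statistical account of the benefit. Their sufficient sample size for a hierarchical student depends on the number of decisions in a proof DAG, while that for a flat student depends on the length of the inlined proof.
In their main setting both students see only inlined proofs. The hierarchical student obtains the missing structure from an inference posterior, whose error remains in the bound as an uncontrolled term.
The comparison therefore rests on a further question:
\emph{what does it cost to learn a hierarchical prover from flat proofs?}

We answer it for teachers that are recursive tactic programs. Such a teacher has a private library of scripts, a private call stack, and a private register. It may inspect the proof state, randomize, and reuse earlier subproofs.
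Suppose that it makes $L$ decisions per proof and that all sizes are at most $n$.
A student who collects substrings of the training proofs and tries their combinations needs time $n^{O(L)}$. We show that the right exponent is $\sqrt L$.

The square root comes from dividing the work between training and search.
With $n^{O(c)}$ traces, a student can learn the joint effect of $c$ teacher decisions without identifying any of them.
A proof splits into $O(L/c)$ pieces of this size, and only $O(\log n)$ hidden bits pass between adjacent pieces.
The student can guess these bits and let the verifier reject wrong guesses, which takes $n^{O(L/c)}$ attempts.
For the converse, we show that the \emph{position} at which a lemma ends can serve as a hidden register.
A teacher can use it to decrypt $\sqrt L$ ciphertexts of length $\sqrt L$, even though its proof displays every goal and every inference.

\paragraph{Why a computational theory?}
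When the verifier is public and short proofs exist, an unbounded student finds them without data.
Training proofs are valuable because they save computation, so we measure time together with the number of traces.
For the same reason, superpolynomial lower bounds need a complexity assumption: they fail if $\mathrm P=\mathrm{NP}$.

\paragraph{Contributions.}
\begin{itemize}
\item We give a student that uses $n^{O(c)}$ flat traces and $n^{O(L/c)}$ proof attempts, for any $1\le c\le L$. Its total time is $n^{O(\sqrt L)}$ for the best $c$ (Theorems~\ref{thm:cover} and~\ref{thm:upper}). These bounds are unconditional.
\item We prove that time $2^{\Omega(\sqrt L)}$ is necessary if learning with errors (LWE) takes exponential time (Theorem~\ref{thm:lower}). The student may use any representation, any canonicalization, and any sound proof system.
\item Assuming also sparse LWE, we show that every student needs either $n^{\Omega(k)}$ traces or time $2^{\Omega(L/k)}$, for $k$ ranging from a constant to order $\sqrt L$ (Theorem~\ref{thm:sparse}).
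\item We show that the hard teachers, and all memoryless teachers, are learnable in polynomial time from annotated traces or from restarts at subgoals (Theorem~\ref{thm:restart}).
\end{itemize}

\paragraph{Relation to prior work.}
The upper bound is closest to prediction from short windows \citep{sharan}, and the lower bound to the cryptographic hardness of learning automata \citep{kearns}.
Appendix~\ref{sec:related} explains the differences and credits the tools we use.

\paragraph{Notational Convention.}
For a string $y$, write $y(i,j]$ for $y_{i+1}\cdots y_j$. The empty string counts as a substring. Logarithms are natural.

\section{Theorem Proving and Hierarchical Programs}
\label{sec:model}

\paragraph{Verifier MDP.}
As in \citet{sonodaA,sonodaB}, a verifier is a deterministic MDP with a finite horizon and a set of solved states. Its actions are called \emph{tactics}.
A \emph{history} is a pair $(s,y)$, where $s$ is an initial state and $y$ is a tactic string that the verifier accepts from $s$ within the horizon.
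If $y$ ends in a solved state, it is a \emph{proof} of $s$, and $(s,y)$ is a \emph{flat trace}.
The prefixes of a trace are the histories $h_i=(s,y(0,i])$. The student can compute all intermediate states by running the verifier.

\paragraph{Atoms.}
A \emph{primitive} is a public partial function from histories to tactic strings.
The primitive $\mathsf{skip}$ always returns the empty string, and a test returns it when some condition holds.
A primitive may also run a public solver or copy an earlier proof of the current goal.

An \emph{atom} $\theta=(\varphi,w)$ consists of a primitive and a fixed tactic string, called its \emph{word}.
It is \emph{applicable} at $h$ if $\varphi(h)$ is defined and appending $\varphi(h)w$ to $h$ gives a history. It then \emph{emits} $\varphi(h)w$.
A sequence of atoms is applicable if its members are applicable one after another.

\paragraph{Hierarchical programs.}
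A \emph{configuration} consists of a register value and a stack of procedure names.
A \emph{program} has a start configuration with one name on the stack, and a finite set of weighted \emph{clauses}
\[
(r,A)\ \xrightarrow{\ \theta\ }\ (r',A_1\cdots A_j),\qquad j\in\{0,1,2\}.
\]
This clause can be used when the register is $r$ and the top name is $A$. It runs the atom $\theta$, sets the register to $r'$, and replaces $A$ by $A_1\cdots A_j$, with $A_1$ on top.

A \emph{derivation} $\rho$ from a configuration is a sequence of clauses that respects the register and the stack. Its weight $\wt(\rho)$ is the product of its clause weights.
It is applicable at $h$ if its sequence of atoms is, and it is \emph{complete} if it empties the stack.
Each use of a clause is one \emph{decision}. For a bound $L$ on the number of decisions, define
\[
P(y\mid s):=\sum_\rho\wt(\rho),
\]
where $\rho$ ranges over the complete derivations from the start configuration that have at most $L$ clauses and emit $y$ from $s$.

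\paragraph{Proof blocks and reuse.}
A block script $w_0\,\mathsf{call}(A_1)\,w_1\cdots\mathsf{call}(A_j)\,w_j$ in the sense of \citet{sonodaA} becomes $j+1$ clauses, whatever the lengths of the $w_i$.
Reusing a solved goal takes one decision with the copying primitive. Tests used to choose a block also count as decisions.
If copying makes inlined proofs exponentially long, one can work with the verifier that closes previously proved goals automatically. The horizon then only has to cover the proof with repeated subproofs deleted.

\section{Common Assumptions}
\label{sec:assumptions}

The student knows the verifier, the primitives, and the bounds $n$ and $L$. It does not know the words, clauses, or weights of the program. The error parameter satisfies $1/n\le\eps<1$.

\begin{assumption}[Size]
\label{ass:size}
The number $n$ bounds $L+1$, the horizon, and the numbers of names, register values, clauses, and primitives.
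It also bounds the bit lengths of initial states and tactics, and the time to check a history or evaluate a primitive.
Clause weights lie in $[1/n,1]$.
\end{assumption}

\begin{assumption}[Bounded branching]
\label{ass:branch}
For every configuration and every history $h$, the derivations from that configuration that have at most $L$ clauses and are applicable at $h$ have total weight at most $n$.
\end{assumption}

\begin{assumption}[Teacher data]
\label{ass:data}
Traces are drawn independently from a distribution $\calD$ such that, for some distribution $q_0$ on initial states,
\[
\calD(s,y)\le n\,q_0(s)\,P(y\mid s).
\]
\end{assumption}

The main example is a randomized teacher. Suppose that, in every configuration and at every history, the usable and applicable clauses have total weight at most one. The teacher picks each with probability equal to its weight.
Derivations of each length then have total weight at most one, so Assumption~\ref{ass:branch} holds.
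If this teacher proves $s\sim q_0$ with probability at least $1/n$, its success-conditioned law satisfies Assumption~\ref{ass:data}.
Unit weights give a second example: a backtracking teacher whose search tree from each configuration has at most $n$ nodes, and which returns any proof it finds.

A student is evaluated on a fresh theorem from the $s$-marginal of $\calD$. Success probabilities include the randomness of training.

\section{Setting 1: Flat Traces from an Arbitrary Program}
\label{sec:upper}

In Setting~1 the student never estimates the teacher's program. It fits a larger model in which the likelihood of each piece of a proof is linear in the parameters.

\paragraph{Data Generation.}
Fix an integer $1\le c\le L$. The student draws a first sample of $N_1=\lceil4n/\eps\rceil$ flat traces and a second sample of $N_2=n^{O(c)}$ flat traces.

\paragraph{Learning Protocol.}
The \emph{pool} consists of all atoms whose word is a substring of a proof in the first sample.
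Let $\alpha,\beta$ range over sequences of at most $3c$ pool atoms.
The parameter $x\in[0,1]^M$ has a coordinate $x_\alpha$ for each $\alpha$ and a coordinate $x_{\alpha,\beta}$ for each pair, so $M=n^{O(c)}$.
A pair represents the plan ``run $\alpha$, make a recursive call, then run $\beta$.''
Call $x$ \emph{feasible at $h$} if
\begin{equation}
\label{eq:feasible}
\sum_{\alpha\text{ applicable at }h}x_\alpha\le1,
\qquad
\sum_{\beta\text{ applicable at }h}x_{\alpha,\beta}\le x_\alpha\quad\text{for every }\alpha.
\end{equation}

A \emph{window} of a trace $z=(s,y)$ is a tuple $\iota=(i,i',j,j')$ with $0\le i\le i'\le j\le j'\le|y|$.
A pair $(\alpha,\beta)$ \emph{fits} $\iota$ if $\alpha$ emits $y(i,i']$ from $h_i$ and $\beta$ emits $y(j,j']$ from $h_j$. Put
\[
f_{z,\iota}(x):=\sum_{(\alpha,\beta)\text{ fits }\iota}x_{\alpha,\beta},
\qquad
H:=(n+1)^4,\qquad \eta:=\frac{\eps}{24H},\qquad \gamma:=\frac{\eta}{2}\,n^{-6c-5}.
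\]
Among the parameters that are feasible at every prefix of every trace in the second sample, the student finds $\hat x$ that maximizes
\begin{equation}
\label{eq:objective}
\Phi(x):=\frac1{N_2}\sum_{z\text{ in the second sample}}\ \sum_{\iota}\log\bigl(\gamma+f_{z,\iota}(x)\bigr)
\end{equation}
to within $\eta$. The objective is concave and the constraints are linear.

\paragraph{Test-Time Search.}
Let $J=\lfloor5L/c\rfloor$. One \emph{attempt} draws a uniformly random nonempty balanced bracket word with at most $J$ pairs, and reads it from left to right.
\begin{itemize}
\item At an opening bracket, choose an applicable $\alpha$ with probability $\hat x_\alpha$ and run it.
\item At a closing bracket whose partner chose $\alpha$, choose an applicable $\beta$ with probability $\hat x_{\alpha,\beta}/\hat x_\alpha$ and run it.
\end{itemize}
At each bracket the attempt aborts if $\hat x$ is infeasible at the current history. It also aborts with any unused probability.
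Let $\hat P(y\mid s)$ be the probability that it finishes and emits $y$.
The prover makes independent attempts and submits each result to the verifier.

\begin{theorem}[Setting 1 coverage guarantee]
\label{thm:cover}
Let the program satisfy Assumptions~\ref{ass:size} and~\ref{ass:branch}, and let $\calD$ be any distribution on traces.
Training and each attempt take time $n^{O(c)}$.
With probability at least $1-\eps$ over the training data and a fresh $(s,y)\sim\calD$,
\[
\hat P(y\mid s)\ \ge\ \frac{P(y\mid s)}{\Lambda},
\qquad
\Lambda:=\left(\frac{8n^5}{\eta}\right)^{J}=n^{O(L/c)}.
\]
\end{theorem}

Most windows in \eqref{eq:objective} do not respect the teacher's boundaries, and the student cannot tell which ones do.
The logarithm forces $\hat x$ to compete with the teacher on all windows of a typical trace at once.

\begin{theorem}[Setting 1 success guarantee]
\label{thm:upper}
Under Assumptions~\ref{ass:size}--\ref{ass:data}, the student proves a fresh theorem with probability at least $1-3\eps$ using
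\[
n^{O(c)}\text{ flat traces}\qquad\text{and}\qquad n^{O(L/c)}\text{ attempts}.
\]
For $c=\lceil\sqrt L\rceil$, its total training and search time is $n^{O(\sqrt L)}$.
\end{theorem}

\section{Setting 2: Flat Traces from a Hard Lemma Library}
\label{sec:lower}

Setting~2 shows that Theorem~\ref{thm:upper} is nearly optimal even for very simple teachers.
Call a program \emph{memoryless} if it has one name, one register value, and unit weights, at most one clause is applicable at any history, and every applicable clause emits at least one tactic.

\paragraph{Learning with errors.}
Let $Q=Q(d)\ge17$ be a prime of size $d^{O(1)}$, and put $E=\lfloor\sqrt Q/16\rfloor$.
Let $\chi$ be an efficiently samplable distribution on $\{-E,\dots,E\}$.
An LWE sample with key $\sigma\in\ZZ_Q^d$ is $(a,\langle a,\sigma\rangle+e)$, where $a$ is uniform and $e\sim\chi$ \citep{regev}.
A \emph{distinguisher} must tell samples with a common uniform key from samples whose last coordinates are independent and uniform.

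\begin{assumption}[Exponential hardness of LWE]
\label{ass:lwe}
For some such $Q,\chi$ and some $\kappa>0$, every distinguisher running in time $2^{\kappa d}$ has advantage less than $1/5$ for all large $d$.
\end{assumption}

A standard candidate is $Q\approx d^4$ with a truncated discrete Gaussian of width $d$.
The noise must not be too narrow, since narrow noise admits subexponential attacks \citep{arora}.

\paragraph{The public theory.}
Put $p=\lceil\sqrt Q\rceil$ and $\Delta=\lfloor Q/p\rfloor$. Identify $\ZZ_Q$ with $\{0,\dots,Q-1\}$, and let $\|\cdot\|$ denote cyclic distance to zero.
Below, $a,b,z\in\ZZ_Q$ and the \emph{digits} $\mu,\mu'\in\{0,\dots,p-1\}$ are constants, while $V,W,X,Y$ are variables for lists.
The Horn theory $\mathcal T_d$ has the following $\poly(d)$ rules:
\[
\begin{array}{lr@{\ \leftarrow\ }ll}
\mathsf{tick}_{i,z} & R_{i,z}(X,W,Y) & R_{i,z+1}(X,W,Y) & 0\le i\le d,\ z<Q-1\\
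\mathsf{read}_{i,a} & R_{i-1,Q-1}(a\cons X,W,Y) & R_{i,0}(X,W,Y) & 1\le i\le d\\
\mathsf{guess}_{b,\mu} & R_{d,Q-1}(b\cons X,W,Y) & R_{0,0}(X,\mu\cons W,Y) & \\
\mathsf{start} & R_{0,0}(\nil,W,Y) & C_0(W,W,Y) & \\
\mathsf{mul}_{z,\mu,\mu',a} & C_z(\mu\cons\mu'\cons V,W,a\cons Y) & C_{z+a(\mu+p\mu')}(V,W,Y) & \mu+p\mu'<Q\\
\mathsf{test}_{z,b} & C_z(\nil,W,b\cons Y) & C_0(W,W,Y) & \|b-z\|\le E\\
\mathsf{end} & C_0(V,W,\nil) & \top. &
\end{array}
\]
A state is a ground goal, and a tactic applies one rule backward.
A proof scans $X$, guesses one digit after every $d+1$ symbols, and then checks its guesses against $Y$.

\paragraph{The private library.}
Let $\operatorname{dec}(b)$ be the least digit $\mu$ that minimizes $\|b-\Delta\mu\|$.
For a key $\sigma\in\ZZ_Q^d$, the library contains the lemmas
\begin{align}
R_{i-1,z}(a\cons X,W,Y)&\ \leftarrow\ R_{i,\,z+a\sigma_i}(X,W,Y),\label{eq:lem1}\\
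R_{d,z}(b\cons X,W,Y)&\ \leftarrow\ R_{0,0}(X,\operatorname{dec}(b-z)\cons W,Y).\label{eq:lem2}
\end{align}
The word for \eqref{eq:lem1} ticks from $z$ to $Q-1$, reads $a$, and ticks from $0$ to $(z+a\sigma_i)\bmod Q$.
The word for \eqref{eq:lem2} ticks from $z$ to $Q-1$ and guesses $\operatorname{dec}(b-z)$.
The library also contains each $\mathsf{start}$, $\mathsf{mul}$, $\mathsf{test}$, and $\mathsf{end}$ rule as a word of length one.
The teacher runs the applicable word and calls itself, stopping after $\mathsf{end}$. Its only primitive is $\mathsf{skip}$.

The counter value at a lemma boundary is thus a partial inner product with $\sigma$.
After inlining, the counter simply runs through all of its values.

\paragraph{Data Generation.}
The key $\sigma$ is drawn uniformly once.
For each theorem, draw a uniform $t\in\ZZ_Q^d$ and write $t_j=\mu_{2j-1}+p\mu_{2j}$ in base $p$.
Let $X$ list the ciphertexts
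\[
(a,\ \langle a,\sigma\rangle+e+\Delta\mu),\qquad \mu=\mu_{2d},\dots,\mu_1,
\]
each with fresh $a$ and $e$. Let $Y$ list $2d$ LWE samples with key $t$.
The theorem is $R_{0,0}(X,\nil,Y)$, and its trace is the teacher's inlined proof.

\paragraph{Learning Protocol and Test-Time Search.}
The student is an arbitrary randomized algorithm.
It may answer in any fixed proof system that has a polynomial-time checker and proves only logical consequences of $\mathcal T_d$.

\begin{theorem}[Setting 2 time lower bound]
\label{thm:lower}
The teacher is memoryless, always succeeds, and satisfies Assumptions~\ref{ass:size}--\ref{ass:data} with $L=4d(d+1)+2$ and $n=\poly(L)$.
With probability at least $1-4^{-d}$, a random theorem has exactly one flat proof.

If a student with total time $T$ succeeds with probability $\delta$, then there are two LWE distinguishers with running time $\poly(T,d)$ whose advantages sum to at least $\delta-4^{-d}$.
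Under Assumption~\ref{ass:lwe}, success probability $1/2$ therefore requires $T=2^{\Omega(\sqrt L)}$.
\end{theorem}

By uniqueness, a more helpful teacher could almost never supply a different flat proof.
The reduction also shows that ordinary polynomial hardness of LWE excludes polynomial-time students.

\begin{corollary}[Complexity of learning from flat proofs]
\label{cor:main}
Let $C$ be a sufficiently large constant. Under Assumption~\ref{ass:lwe}, the optimal total time for success probability $1/2$, in the worst case over instances with $n\le L^C$, lies between
\[
2^{\Omega(\sqrt L)}\qquad\text{and}\qquad 2^{O(\sqrt L\log L)}.
\]
The lower bound also holds for recovering the teacher's lemma boundaries in the first training trace with probability $2/3$.
\end{corollary}

In this family, the ideal inference posterior of \citet{sonodaA} is a point mass on the teacher's decomposition. No efficient procedure, including EM, can approximate it.

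\paragraph{Samples against time.}
A student with more time may hope to use fewer traces.
To bound this saving we use sparse LWE \citep{jain}.
A $k$-sparse sample in dimension $D$ is an LWE sample in which $a$ is uniform among the vectors of $\ZZ_Q^D$ with exactly $k$ nonzero entries.

\begin{assumption}[Hardness of sparse LWE with few samples]
\label{ass:sparse}
For the same $Q$ and $\chi$, there are constants $\kappa,k_0>0$ and a polynomial $D=D(d)\ge d$ with the following property.
For $k_0\le k\le d$, every distinguisher that uses at most $D^{\kappa k}$ $k$-sparse samples and time $2^{\kappa d}$ has advantage less than $1/5$ for all large $d$.
\end{assumption}

\begin{theorem}[Setting 2 sample lower bound]
\label{thm:sparse}
Under Assumptions~\ref{ass:lwe} and~\ref{ass:sparse}, there is a constant $k_1$ such that the following holds for $k_1\le k\le d$.
There is a public verifier with a family of memoryless teachers, with $L=2d(k+1)+1$ and $n=\poly(L)$, on which every student with success probability $1/2$ needs
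\[
n^{\Omega(k)}\text{ flat traces}\qquad\text{or}\qquad\text{time }2^{\Omega(L/k)}.
\]
\end{theorem}

For comparison, Theorem~\ref{thm:upper} with $c=k$ uses $n^{O(k)}$ traces and time $2^{O((L/k)\log L)}$.

\section{Setting 3: Same Teacher, Two Stronger Forms of Access}
\label{sec:restart}

Setting~3 locates the difficulty in the missing boundaries. It applies to every memoryless teacher, including those of Setting~2.

\paragraph{Data Generation.}
An \emph{annotated} trace lists the clauses that produced it. In Setting~2 this only adds separators to the flat trace.
A \emph{restart} at a history $h$ runs the teacher from its start configuration at $h$. It returns the emitted string if the derivation completes within $L$ decisions, and failure otherwise.
In Setting~2, a restart asks for a flat proof of the current subgoal.

\paragraph{Learning Protocols.}
The first student stores the clauses of its annotated traces.

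The second student builds the pool of Setting~1. On each trace of a second sample, it restarts the teacher at every prefix.
Position $i$ is \emph{marked} if the restart at $h_i$ returns $y(i,e(i)]$ for some $e(i)$.
A \emph{candidate} is a pair $(\theta,j)$ of a pool atom and a number of calls $j\le2$.
It is \emph{correct} at a marked position $i$ if $\theta$ emits a nonempty string $y(i,i']$ from $h_i$, and the $j$-fold iterate $e^j(i')$ is defined and equals $e(i)$.
A trace \emph{refutes} a candidate that is applicable but not correct at one of its marked positions.
The student keeps the candidates that no trace of the second sample refutes.

\paragraph{Test-Time Search.}
Each student runs the first applicable clause or candidate that it has kept, and then makes the prescribed recursive calls. Neither student backtracks or consults the teacher.

\begin{theorem}[Setting 3 polynomial-time learning]
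\label{thm:restart}
Let the teacher be memoryless and satisfy Assumptions~\ref{ass:size} and~\ref{ass:data}.
In time $\poly(n)$, a student can reproduce the teacher's proof of a fresh theorem with probability at least $1-\eps$, given either
\begin{enumerate}
\item[(a)] $\lceil n/\eps\rceil$ annotated traces, or
\item[(b)] $\poly(n)$ flat traces and $\poly(n)$ restarts during training.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

We asked what it costs to learn a hierarchical prover from flat proofs. For recursive tactic programs of polynomial size, and under exponential hardness of LWE, the cost is exponential in $\sqrt L$ up to a logarithmic factor in the exponent.

The obstacle differs from the duplication mechanism of \citet{sonodaA}.
Our hard proofs repeat no goal, are only polynomially longer than their hierarchical versions, and contain every lemma they use verbatim.
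Erasing the separators alone raises the learning time from polynomial to $2^{\Omega(\sqrt L)}$.
This gives a reason to keep lemma boundaries in proof corpora, and to query a prover on its own subgoals when distilling it.

The results have limits. The lower bounds use constructed theorems and do not assert that existing mathematical libraries are hard.
The upper bound is not a practical algorithm, and it does not cover a teacher that performs an arbitrary private computation in one decision.
Theorem~\ref{thm:restart} is proved only for memoryless teachers.
Whether the factor $\log L$ in Corollary~\ref{cor:main} is necessary remains open.

\appendix

\section{Related Work}
\label{sec:related}

\paragraph{Statistical provability.}
The verifier model, the success-conditioned data, and the problem of learning hierarchy from inlined proofs come from \citet{sonodaA,sonodaB}.
Their separation compares two sufficient sample sizes and leaves aside learners with perfect canonicalization.
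Our lower bounds concern the resources of all algorithms, and our upper bound includes the cost of handling the latent structure.

\paragraph{Hierarchical imitation and speedup learning.}
\citet{zhang} prove local convergence of EM for options under regularity and contraction assumptions.
\citet{tadepalli} learn macro tables from solutions when a known decomposition of the domain exposes the macro boundaries.
Theorem~\ref{thm:upper} needs neither a good initialization nor recoverable boundaries.
The gain from restarts in Theorem~\ref{thm:restart} parallels the gain from membership queries for automata \citep{angluin}.

\paragraph{Prediction from windows.}
\citet{sharan} show that windows of length $\ell$ give average KL error at most $I/\ell$, where $I$ is the mutual information between past and future. They also prove conditional lower bounds for hidden Markov models.
We owe to this work the idea of paying for hidden information once per window.
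For a teacher with a stack, however, $I$ can be linear in $L$, and one decision can emit a long string that depends on the state.
Theorem~\ref{thm:cover} uses pairs of intervals, measures them in hidden decisions, and bounds the probability of a whole proof.
\citet{rohatgi} give a related subexponential tradeoff for misspecified autoregressive linear models.
The passage from coverage to success under repeated sampling is studied in general by \citet{chen}.

\paragraph{Cryptography, learning, and proof search.}
Using a decryption function as a hard concept goes back to \citet{kearns}, and for lattices to \citet{klivans}. \citet{vardi} recently derived learning lower bounds from strong hardness of LWE.
\citet{krajicek} obtained cryptographic hardness of proof search without training proofs.
\citet{wies} and \citet{joshi} separate learning with intermediate steps from learning without them.
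In Setting~2 all intermediate steps are visible, and only their grouping is withheld.

\paragraph{Tools.}
Lemma~\ref{lem:tree} is a standard kind of tree partition; compare \citet{frederickson}.
The constraints \eqref{eq:feasible} are in the sequence form of game theory \citep{koller}.
Lemma~\ref{lem:compete} adapts the competitive optimality of log-optimal portfolios \citep{bell}.

\section{Proofs for the Main Theorems}
\label{sec:proofs}

\subsection{Standing facts}

We use the following three facts.

\paragraph{Unseen events.}
Fix $m$ events. The probability that one of them holds for a fresh draw but for none of $N$ earlier independent draws is at most $m/N$. Indeed, $u(1-u)^N\le1/N$ for $u\in[0,1]$.

Call a trace \emph{pooled} if every program word that is a substring of its proof is also a substring of a proof in the first sample.
There are at most $n$ program words, so a fresh trace is pooled with probability at least $1-\eps/4$.

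\paragraph{Uniform convergence.}
Suppose a class of events induces at most $S$ patterns on any $N$ points. Then, for $N$ independent draws, all empirical frequencies are within $u$ of their probabilities, except with probability $8Se^{-Nu^2/32}$ \citep[Theorem~12.5]{devroye}.

\paragraph{Concave maximization.}
Suppose a concave function on a polytope has second derivative at most $K$ in absolute value along every chord parametrized by $[0,1]$.
Then $m\ge1$ Frank--Wolfe steps, each solving one linear program, give a feasible point within $2K/(m+2)$ of the maximum \citep[Theorem~1]{jaggi}.

\subsection{Setting 1: cutting a derivation into frames}

\begin{lemma}[Tree partition]
\label{lem:tree}
Let $1\le c\le L$. A rooted tree with at most $L$ nodes and at most two children per node can be partitioned into at most $5L/c$ connected pieces.
Each piece is either a single node, or has at most $3c$ nodes and at most one edge to a child outside the piece.
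\end{lemma}

\begin{proof}
Call a node heavy if its subtree has more than $c$ nodes. If the root is not heavy, use one piece.
Otherwise the heavy nodes form a tree. Its leaves have disjoint subtrees in the original tree, so it has fewer than $L/c$ leaves and fewer than $L/c$ branching nodes.
Make each branching node a piece. Make each heavy leaf, together with its descendants, a piece of at most $2c+1$ nodes.

Every other heavy node has exactly one heavy child. Attach to it the subtree of its other child, if there is one. This gives a unit of at most $c+1$ nodes.
The units form fewer than $2L/c$ maximal paths, since each path ends just above a heavy leaf or a branching node.
Along each path, group consecutive units, closing a group as soon as it has at least $c$ nodes.
Each group has at most $2c$ nodes and one edge to an outside child.
At most $L/c$ groups have $c$ or more nodes, and each path has at most one smaller group. The total number of pieces is at most $5L/c$.
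\end{proof}

A \emph{frame} is a pair $(\rho,\rho')$ of derivations with the following properties.
\begin{itemize}
\item $\rho$ is nonempty and starts from a configuration with one name on the stack.
\item $\rho'$ is empty, or starts from any register value and from the stack left by $\rho$ with its top name deleted.
\item Each of $\rho,\rho'$ has at most $\min(3c,L)$ clauses and is applicable at some history.
\end{itemize}
Its weight is $\wt(\rho)\wt(\rho')$. Given the pool, define $x^\star$ by
\begin{align*}
x^\star_\alpha&:=n^{-3}\cdot\bigl(\text{total weight of frames $(\rho,\text{empty})$ in which $\rho$ has atom sequence $\alpha$}\bigr),\\
x^\star_{\alpha,\beta}&:=n^{-5}\cdot\bigl(\text{total weight of frames with atom sequences $(\alpha,\beta)$}\bigr).
\end{align*}

\begin{lemma}[The teacher gives a feasible parameter]
\label{lem:star}
The vector $x^\star$ lies in $[0,1]^M$ and is feasible at every history. Every nonzero value $f_{z,\iota}(x^\star)$ is at least $n^{-6c-5}$.
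\end{lemma}

\begin{proof}
There are at most $n^2$ configurations with one name on the stack.
By Assumption~\ref{ass:branch}, the derivations $\rho$ applicable at a given history therefore have total weight at most $n^3$. This gives the first inequality in \eqref{eq:feasible}.

For fixed $\rho$, there are at most $n$ starting configurations for $\rho'$. The derivations $\rho'$ applicable at a given history thus have total weight at most $n^2$.
Multiply by $n^{-5}\wt(\rho)$ and sum over the $\rho$ with atom sequence $\alpha$ to obtain the second inequality.

A nonzero coordinate involves only sequences that are applicable somewhere, so \eqref{eq:feasible} bounds it by one.
Finally, a frame has at most $6c$ clauses, each of weight at least $1/n$.
\end{proof}

A \emph{layout} of a trace $(s,y)$ consists of a balanced bracket word with $m$ pairs, $1\le m\le J$, and positions $0=i_0\le i_1\le\dots\le i_{2m}=|y|$.
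If brackets $a<b$ are matched, then $(i_{a-1},i_a,i_{b-1},i_b)$ is a window. Products over a layout run over its $m$ matched pairs.

\begin{lemma}[Layout sums]
\label{lem:layout}
If $z=(s,y)$ is pooled, then
\[
P(y\mid s)\le\sum_{\text{layouts}}\ \prod_\iota n^5f_{z,\iota}(x^\star).
\]
If $\hat x$ is feasible at every prefix of $z$, then
\[
\hat P(y\mid s)\ge4^{-J}\sum_{\text{layouts}}\ \prod_\iota f_{z,\iota}(\hat x).
\]
\end{lemma}

\begin{proof}
Take a derivation counted by $P(y\mid s)$. Its words are substrings of $y$, so its atoms belong to the pool.
Its clauses form a tree, in which the children of a clause rewrite the names that it pushes. The derivation lists this tree in preorder.
Fix a partition of the tree as in Lemma~\ref{lem:tree}.

For a piece with exactly one outside child $v$, let $\rho$ list its clauses before $v$ and let $\rho'$ list the rest.
Started from the name at the root of the piece, $\rho$ leaves the name of $v$ on top of the stack.
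The subtree of $v$ removes that name and may change the register. Hence $(\rho,\rho')$ is a frame.
For every other piece, let $\rho$ list all its clauses and let $\rho'$ be empty.

In either case, the preorder below the root of the piece consists of $\rho$, then the subtrees of the outside children, then $\rho'$.
Writing an opening bracket for each $\rho$ and a closing bracket for each $\rho'$ gives a balanced word with at most $J$ pairs.
The emitted lengths turn it into a layout, and the atoms of each frame fit the corresponding window.
The layout and the frames determine the derivation by concatenation, and the weights multiply.
Since $n^5f_{z,\iota}(x^\star)$ is the total weight of the frames over pool atoms that fit $\iota$, the first inequality follows.

For the second, there are at most $4^J$ bracket words to choose from. Fix a layout and condition on its bracket word.
Consider the event that, for every $a$, bracket $a$ emits $y(i_{a-1},i_a]$.
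On this event the history at each bracket is a fixed prefix of $z$, at which $\hat x$ is feasible.
Each matched pair that chooses $(\alpha,\beta)$ contributes the factor $\hat x_\alpha\cdot\hat x_{\alpha,\beta}/\hat x_\alpha=\hat x_{\alpha,\beta}$. If $\hat x_\alpha=0$, feasibility gives $\hat x_{\alpha,\beta}=0$ as well.
Summing over the choices shows that the event has conditional probability $\prod_\iota f_{z,\iota}(\hat x)$.
Different layouts give disjoint events.
\end{proof}

\subsection{Setting 1: learning and search}

Call a window $\iota$ of $z$ \emph{deficient} for $x$ if $f_{z,\iota}(x)<\frac\eta2f_{z,\iota}(x^\star)$.
Call $z$ \emph{bad} for $x$ if it has a deficient window or a prefix at which $x$ is infeasible.

\begin{lemma}[Competing on all windows]
\label{lem:compete}
At most an $\eps/4$ fraction of the second sample is bad for $\hat x$.
\end{lemma}

\begin{proof}
Feasibility holds on this sample by construction. Let $b$ be the fraction of its traces with a deficient window.
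By Lemma~\ref{lem:star}, the point $x'=(1-\eta)\hat x+\eta x^\star$ satisfies the constraints. Therefore
\[
\eta\ \ge\ \Phi(x')-\Phi(\hat x)=\frac1{N_2}\sum_z\sum_\iota\log(1-\eta+\eta\,\xi_{z,\iota}),
\qquad
\xi_{z,\iota}:=\frac{\gamma+f_{z,\iota}(x^\star)}{\gamma+f_{z,\iota}(\hat x)}.
\]
Every term is at least $\log(1-\eta)\ge-2\eta$.
A deficient window has $f_{z,\iota}(x^\star)>0$, so $\gamma\le\frac\eta2f_{z,\iota}(x^\star)$ by Lemma~\ref{lem:star}.
It follows that $\xi_{z,\iota}\ge1/\eta$, and its term is at least $\log(2-\eta)\ge1/2$.
Each trace has at most $H$ windows. Thus $\eta\ge b/2-2\eta H$, and $b\le6\eta H=\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Condition on the first sample. This fixes the pool, which has $n^{O(1)}$ atoms, and it fixes $x^\star$.
Whether a given trace is bad for $x$ is determined by the signs of at most $K_0=(n+1)(M+1)+H$ affine functions of $x\in\mathbb R^M$.
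Any $m$ affine functions on $\mathbb R^M$ have at most $(2m+1)^M$ sign patterns.
The events ``bad for $x$'' therefore induce at most $(2N_2K_0+1)^M$ patterns on $N_2$ traces.

By uniform convergence, some $N_2=\poly(M,n)=n^{O(c)}$ makes all their empirical frequencies accurate to $\eps/4$, except with probability $\eps/4$.
By Lemma~\ref{lem:compete}, a fresh trace is then bad for $\hat x$ with overall probability at most $3\eps/4$.
With probability at least $1-\eps$ it is pooled and not bad. In that case Lemma~\ref{lem:layout} gives
\[
\hat P(y\mid s)\ \ge\ 4^{-J}\left(\frac{\eta}{2n^5}\right)^{J}\sum_{\text{layouts}}\ \prod_\iota n^5f_{z,\iota}(x^\star)\ \ge\ \frac{P(y\mid s)}{\Lambda}.
\]
Since $1/\eta=n^{O(1)}$, we have $\Lambda=n^{O(L/c)}$.

It remains to bound the time.
The polytope contains $0$ and has $n^{O(c)}$ constraints with coefficients in $\{0,\pm1\}$. These constraints and the forms $f_{z,\iota}$ are computed by running atom sequences.
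Along any chord, the second derivative of $\Phi$ is at most $HM^2/\gamma^2=n^{O(c)}$ in absolute value.
Hence $n^{O(c)}$ Frank--Wolfe steps produce $\hat x$.
An attempt scans the coordinates of $\hat x$ at each of at most $2J$ brackets, which also takes time $n^{O(c)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the trained model. Call a trace \emph{covered} if $\hat P(y\mid s)\ge P(y\mid s)/\Lambda$.
Let $g(s)$ be the sum of $P(y\mid s)$ over the covered traces with initial state $s$.
By Assumption~\ref{ass:data},
\[
\calD\bigl\{(s,y)\text{ is covered and }g(s)<\eps/n\bigr\}
\le\sum_{s:\,g(s)<\eps/n}n\,q_0(s)\,g(s)\le\eps.
\]
Together with Theorem~\ref{thm:cover}, this shows that $g(s)\ge\eps/n$ with probability at least $1-2\eps$ over training and the fresh theorem.
For such a theorem, each attempt yields a proof with probability at least $\eps/(n\Lambda)$.
Thus $\lceil(n\Lambda/\eps)\log(1/\eps)\rceil=n^{O(L/c)}$ attempts all fail with probability at most $\eps$.
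The total time is $n^{O(c+L/c)}$.
\end{proof}

\subsection{Setting 2: lower bounds}

Let $Y$ list $2d$ rows $(a,b)\in\ZZ_Q^d\times\ZZ_Q$. Call $t'\in\ZZ_Q^d$ a \emph{solution} of $Y$ if $\|b-\langle a,t'\rangle\|\le E$ in every row.

\begin{lemma}[Proofs and solutions]
\label{lem:proofs}
Let $X$ be any list of $2d(d+1)$ residues.
The flat proofs of $R_{0,0}(X,\nil,Y)$ correspond bijectively to the solutions of $Y$.
The proof for a solution $t'$ is computable from $(X,Y,t')$ in time $\poly(d)$.
If $Y$ has no solution, the goal is not a logical consequence of $\mathcal T_d$.
\end{lemma}

\begin{proof}
While the first list is nonempty, the only choices are the digits in the $2d$ guesses. After them, the goal is $R_{0,0}(\nil,W,Y)$.
Ticking now leads to a dead end, so a proof must use $\mathsf{start}$.
The remaining steps are forced. They succeed exactly when $W$ is the base-$p$ encoding of a solution.
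The last claim holds because a ground atom follows from a set of definite Horn rules only if it is derivable from them: the derivable ground atoms form a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The teacher.}
Up to the horizon, each library word is executable exactly at the goals that match its conclusion. These conclusions do not overlap, so the teacher is memoryless.
On a ciphertext $(a,b)$, the $d$ lemmas of type \eqref{eq:lem1} lead from $R_{0,0}$ to $R_{d,z}$ with $z=\langle a,\sigma\rangle$. Then $b-z=e+\Delta\mu$.
The residues $0,\Delta,\dots,(p-1)\Delta$ have pairwise cyclic distance at least $\Delta>\sqrt Q-2>2E$. Hence \eqref{eq:lem2} guesses $\mu$.
The teacher therefore produces the proof that corresponds to $t$, which is a solution of $Y$.

Scanning $X$ and checking $Y$ take $2d(d+1)$ decisions each, and $\mathsf{start}$ and $\mathsf{end}$ add two.
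The flat proof has at most $QL$ tactics, which we take as the horizon. The library has $\poly(d)$ words.
Assumptions~\ref{ass:size}--\ref{ass:data} follow with $n=\poly(d)$.

\emph{Counting solutions.}
Since $Q\ge17$, we have $(4E+1)/Q\le1/(2\sqrt Q)$.
If $Y$ has two solutions, their difference $v\ne0$ satisfies $\|\langle a,v\rangle\|\le2E$ in all $2d$ rows.
For fixed $v$ these inner products are independent and uniform, because $Q$ is prime.
A union bound shows that two solutions exist with probability at most $Q^d(2\sqrt Q)^{-2d}=4^{-d}$. This proves the uniqueness claim.
The same union bound, taken over $t'$, shows that a uniformly random $Y$ has a solution with probability at most $4^{-d}$.

\emph{The reduction.}
Consider three experiments. In each, run the student for at most $T$ steps, so that it reads at most $T$ traces, and check its answer. Let $\delta_i$ be the probability of acceptance in experiment $i$.
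\begin{enumerate}
\item[0.] The training traces and the test theorem are generated as in Setting~2. Thus $\delta_0=\delta$.
\item[1.] In all training and test theorems, the last coordinate of each ciphertext is replaced by an independent uniform residue. Each training proof is still the one that corresponds to its own $t$.
\item[2.] In addition, the list $Y$ in the test theorem is uniform.
\end{enumerate}

The first distinguisher chooses $t$ and $Y$ itself for every theorem.
It forms each ciphertext as $(a,b+\Delta\mu)$ from a fresh challenge sample $(a,b)$, and it writes the training proofs using Lemma~\ref{lem:proofs}. None of this requires $\sigma$.
It outputs one if the student's answer is accepted.
LWE samples produce experiment~0 exactly, and uniform samples produce experiment~1. Its advantage is $|\delta_0-\delta_1|$.

In experiment~1, the vector $t$ of the test theorem is independent of the training data and of the test list $X$.
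The second distinguisher generates those objects itself and uses $2d$ challenge samples as the test list $Y$.
LWE samples produce experiment~1, and uniform samples produce experiment~2. Its advantage is $|\delta_1-\delta_2|$.

By soundness and Lemma~\ref{lem:proofs}, $\delta_2\le4^{-d}$. The two advantages therefore sum to at least $\delta-4^{-d}$.
Both distinguishers run in time $\poly(T,d)$.
If $\delta\ge1/2$ and $d\ge2$, one advantage is at least $1/5$. Assumption~\ref{ass:lwe} then gives $T=2^{\Omega(d)}=2^{\Omega(\sqrt L)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first claim, apply Theorem~\ref{thm:upper} with $\eps=1/6$, and Theorem~\ref{thm:lower} with the largest $d$ such that $4d(d+1)+2\le L$.

For the second, the boundaries of a lemma of type \eqref{eq:lem1} reveal $z$, $a$, and $z+a\sigma_i$. They determine $\sigma_i$ whenever $a\ne0$.
One trace has $2d$ independent coefficients at each position $i$. Its boundaries thus determine $\sigma$, except with probability $dQ^{-2d}$.
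A student that knows $\sigma$ can run the teacher. Recovering the boundaries with probability $2/3$ would therefore give success probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Make two changes to Setting~2.
First, take $\sigma\in\ZZ_Q^D$ and encrypt each digit with a $k$-sparse sample. List its $k$ nonzero entries as symbols $(j,a_j)$ in increasing order of $j$, followed by its last coordinate.
The first index of $R_{i,z}$ now runs from $0$ to $k$. A $\mathsf{read}$ rule consumes one symbol $(j,a_j)$, and the corresponding lemma moves the counter from $z$ to $z+a_j\sigma_j$.
Second, replace the checking phase by one tactic. It closes $R_{0,0}(\nil,W,Y)$ exactly when $W$ encodes a solution of $Y$, which the verifier tests in polynomial time.

The teacher remains memoryless and correct. It makes $2d(k+1)+1$ decisions, and all sizes are $\poly(d)$.
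As before, the flat proof is computable from $(X,Y,t)$ for any well-formed $X$, and the goal is provable only if $Y$ has a solution.
The same three experiments therefore apply.
For a student with $N$ traces, the first distinguisher now uses $2d(N+1)$ sparse samples. The second is still an LWE distinguisher in dimension $d$.

Let $\kappa$ be the smaller of the constants in Assumptions~\ref{ass:lwe} and~\ref{ass:sparse}.
If $2d(N+1)\le D^{\kappa k}$ and both distinguishers run in time $2^{\kappa d}$, the success probability is less than $2/5+4^{-d}<1/2$.
A successful student thus has $N>D^{\kappa k}/(2d)-1$ or $T=2^{\Omega(d)}$.
Since $D\ge d$, $n=\poly(d)$, and $d=\Theta(L/k)$, these are the stated bounds once $k$ exceeds a constant.
\end{proof}

\subsection{Setting 3: annotations and restarts}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
A memoryless teacher has at most one complete applicable derivation from its start configuration at each history.
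By Assumption~\ref{ass:data}, every trace in the support of $\calD$ is emitted by that derivation at $h_0$.

(a) By the bound on unseen events, the fresh trace uses a clause absent from all training traces with probability at most $\eps$.
Otherwise the student follows the teacher, because no other stored clause is applicable at any step.

(b) We first show that no trace refutes a clause of the teacher.
Suppose such a clause makes $j$ calls and is applicable at a marked position $i$. It is then the first clause of the restart at $h_i$, so it emits a nonempty string $y(i,i']$.
The rest of that restart consists of $j$ consecutive complete derivations from the start configuration, each with fewer than $L$ clauses.
These are themselves restarts at prefixes of the trace. Hence $e^j(i')=e(i)$, and the clause is correct at $i$.

There are $m=\poly(n)$ candidates. Use a second sample of $\lceil2m/\eps\rceil$ traces.
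By the bound on unseen events, a fresh trace refutes a kept candidate with probability at most $\eps/2$.
So, with probability at least $1-\eps$, the fresh trace is pooled and refutes no kept candidate.

On this event, we claim that a call of the student at any marked position $i$ emits $y(i,e(i)]$. Argue by induction on $e(i)-i$.
The teacher's first clause at $h_i$ belongs to the pool and was kept, so the student finds an applicable candidate.
The candidate it chooses is correct at $i$, since the trace does not refute it.
It emits a nonempty prefix of $y(i,e(i)]$, and its calls divide the remainder into shorter intervals of the form $(i'',e(i'')]$. The induction hypothesis applies to each of them.

Finally, position $0$ is marked and $e(0)=|y|$. The student therefore reproduces $y$, and all steps take time $\poly(n)$.
\end{proof}

\end{document}
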